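# Staggered BlockLDLQ: Reaching the Determinant Bound in LLM Quantization with a Fast Data-Independent Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization commonly rotates a weight matrix at random and then rounds it with linear feedback. For an $m\times n$ layer with a $\mu$-incoherent Hessian $H$, and a $g$-dimensional quantizer with noise level $\sigma^2$, the main theorem of QuIP# bounds the loss by $gm\mu^2\sigma^2\operatorname{tr}(H^{1/2})^2/n$. We lower this to $(1+o(1))\,mn\sigma^2\det(H)^{1/n}$ for every damped Hessian. This is optimal, including the constant, over all rotations and all linear feedback. The method has three parts. First, random delays make different rows round their columns in different orders. Second, short Fourier transforms down each column turn the resulting LDL pivots into their geometric mean. Third, the encoder shifts the schedule so that these means agree across columns. The rotation is independent of the data and adds $(m+n)\operatorname{polylog}n$ operations to a matrix-vector product. It needs only $g\operatorname{polylog}n$ rows, and rounding takes polynomial time. We also prove that rotations of the usual form $UWV^T$ miss the bound by an unbounded factor unless $V$ carries $\Omega(n^2)$ data-dependent bits.

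## 1. Introduction

Serving a large language model (LLM) is often limited by the time spent reading its weights. Post-training quantization (PTQ) shortens this time by replacing the weights with codewords. The encoder runs once and may use statistics of the activations, summarized in a Hessian $H$. The decoder runs for every token, so it must be fast and should store almost nothing about $H$.

QuIP# (Tseng et al., 2024) meets these constraints with a randomized Hadamard transform (RHT) followed by a rounding algorithm called BlockLDLQ. Its Theorem 4.1 says that if $H$ is $\mu$-incoherent and the quantizer's error has second-moment matrix at most $\sigma^2I_g$, then

$$\mathbf E\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)\le \frac{gm\mu^2\sigma^2}{n}\operatorname{tr}(H^{1/2})^2. \tag{1}$$

No combination of a rotation and linear feedback can guarantee less than the *determinant bound*

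$$mn\sigma^2\det(H)^{1/n}. \tag{2}$$

The efficient methods known to reach (2) adapt the stored format to $H$, through either a dense rotation or a separate step size for each column. A uniformly random rotation of the inputs falls short by a factor that is unbounded in the condition number (Li, 2026).

In this work, we reach (2) with a fast rotation that does not depend on $H$. The key is to stop treating the rows as separate problems. We split the columns into a few groups and give each group its own rotation on the output side.

**In summary**, we prove the following.

1. For every positive definite $H$, our method has expected loss at most $m\sigma^2\sum_k\exp((\log H)_{kk})$ plus $\varepsilon/g$ times the right side of (1). Here $\varepsilon$ can be made polynomially small in $m$, and it grows only polylogarithmically with the condition number (Theorem 4.1).
2. After one RHT, the loss on every damped Hessian is within $1+o(1)$ of (2), with near-linear inference overhead (Corollary 4.2).
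3. The change of rotation is necessary. On some $n\times n$ layers, every data-independent rotation $UWV^T$ is worse than ours by a factor $\Omega(n^{1/4}/\log^3n)$, whatever rounding order and feedback it uses (Theorem 5.1).

**Algorithm 1 (Quantization).** Input: $W$, $H$, quantizer $\mathbf Q$.

1. Draw an RHT $V$. Replace $W$ by $WV^T$ and $H$ by $VHV^T$.
2. Draw a label $(u_k,v_k)$ for each column $k$ (Section 3).
3. Compute offsets $\alpha$ from $H$, without looking at the labels (Algorithm 4).
4. Output the codeword matrix $Z$ produced by Staggered BlockLDLQ (Algorithm 3).

**Algorithm 2 (Inference).** Input: $Z$, $V$, the labels, and $x\in\mathbb R^n$.

1. Set $x'=Vx$.
2. For each label $(u,v)$, sum $x'_kZ_{:,k}$ over the columns with that label to get $y_{u,v}$.
3. Output $\sum_{u,v}U_{u,v}^Ty_{u,v}$, where $U_{u,v}$ is the fast transform of Section 3.

## 2. Background / Related Work

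### 2.1. Quantization and Adaptive Rounding

Let $W\in\mathbb R^{m\times n}$, and let $H\in\mathbb R^{n\times n}$ be positive definite with condition number $\kappa$. Write

$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big),\qquad R=\max\{1,\ln\kappa\}.$$

We call $H$ *$c$-damped* if $H\succeq c\,\frac{\operatorname{tr}H}{n}I$. The regularization used in OPTQ (Frantar et al., 2023) ensures this with $c\approx0.01$.

The quantizer $\mathbf Q:\mathbb R^g\to\mathbb R^g$ may use fresh randomness at each call. We assume only

$$\mathbf E\|\mathbf Q(x)-x\|^2\le g\sigma^2\quad\text{for all }x\in\mathbb R^g, \tag{3}$$

which is the trace of the assumption behind (1).

Let $M$ be Hermitian positive definite, and let $\prec$ be an order on its indices. The LDL decomposition gives coefficients $c_{kj}$ and *pivots* $d_k$ such that

$$w^*Mw=\sum_kd_k\Big|w_k+\sum_{j\prec k}c_{kj}w_j\Big|^2,\qquad d_k=\min\{w^*Mw: w_k=1,\ w_j=0\text{ for }j\prec k\}. \tag{4}$$

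We use two standard facts.

- **(P1)** We have $\lambda_{\min}(M)\le d_k\le M_{kk}$. The pivot $d_k$ depends only on the set of indices after $k$, and it cannot increase when that set grows.
- **(P2)** If $S$ is a final segment of the order, then $\prod_{k\in S}d_k=\det M_S$, where $M_S$ is the principal submatrix on $S$.

LDLQ (Chee et al., 2023), which is equivalent to OPTQ, sets $\hat w_k=\mathbf Q\big(w_k-\sum_{j\prec k}c_{kj}(\hat w_j-w_j)\big)$. By (4), its loss is $\sum_kd_k|\eta_k|^2$, where $\eta_k$ is the error of the $k$th call to $\mathbf Q$. Summing over coordinates, the same identities hold when each $w_k$ is a vector.

Our $g$-dimensional blocks run down columns, as in VPTQ (Liu et al., 2024). That choice alone removes the factor $g$ from (1), and we do not claim it as new.

### 2.2. Incoherence Processing

A Hessian is *$\mu$-incoherent* if it has an orthonormal eigenbasis whose entries are at most $\mu/\sqrt n$ in magnitude. Chee et al. (2023) introduced this notion and proved the scalar form of (1). Tseng et al. (2024) extended the bound to blocks. They also showed that an RHT gives $\mu^2=2\ln(2n^2/\delta)$ with probability at least $1-\delta$.

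Ordentlich and Polyanskiy (2026) asked how far LDLQ after a Haar rotation can be from (2). Li (2026) found the limiting pivots, and showed that the worst loss ratio has order $\kappa/\ln^2\kappa$.

### 2.3. Reaching the Determinant Bound

Three earlier approaches are closest to ours.

- The geometric mean decomposition (Jiang et al., 2005) gives a rotation that makes all pivots equal. Keung et al. (2026) and Ding et al. (2026) observe that it attains (2). It depends on $H$ and has $\Theta(n^2)$ parameters.
- WaterSIC (Lifar et al., 2026) uses an $H$-dependent step size for each column, so columns are coded at different rates.
- Harbuzova et al. (2026) prove that a single codebook is nearly optimal for all Hessians. Their proof is nonconstructive.

Our method uses the same given quantizer for every block, rounds in polynomial time, and tells the decoder nothing about $H$.

### 2.4. Ideas from Communication Theory

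We borrow several ideas. Staggering comes from D-BLAST (Foschini, 1996). Averaging log-pivots over orders is time sharing in the multiple-access polymatroid (Tse and Hanly, 1998). That feedback in a Fourier basis produces a geometric mean is the Kolmogorov–Szegő formula, familiar from decision-feedback equalization (Cioffi et al., 1995). Our offset search resembles an auction (Bertsekas, 1988).

Khina et al. (2013) equalize the triangular factors of several given matrices by working with many copies of them. Their transform depends on those matrices, and the number of copies grows with the dimension. Here the rows are the copies. For a given $R$ and $\varepsilon$, both the number of rows and the number of column groups are independent of $n$. The second property is what makes inference fast.

## 3. Incoherence Processing with the Staggered Fourier Transform

Our analysis measures the Hessian by two quantities:

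$$\Gamma(H)=\sum_{k=1}^n\exp\big((\log H)_{kk}\big),\qquad B(H)=\min\Big\{\operatorname{tr}H,\ \operatorname{tr}(H^{1/2})\max_k(H^{1/2})_{kk}\Big\}.$$

Here $\log H$ is the matrix logarithm. Proofs of all numbered statements are in the appendices.

**Lemma 3.1.** *If $H$ is $\mu$-incoherent, then for every $\beta\in(0,1]$,*

$$\Gamma(H)\le\Big(\frac{\mu^2}{n}\Big)^{1/\beta-1}\operatorname{tr}(H^\beta)^{1/\beta},\qquad B(H)\le\frac{\mu^2}{n}\operatorname{tr}(H^{1/2})^2.$$

The choice $\beta=1/2$ gives the expression in (1). After an RHT, we can pass to the geometric mean and drop $\mu$. By an RHT we mean $V=V_0S$, where $V_0$ is orthogonal with entries $\pm n^{-1/2}$ and $S$ is diagonal with independent uniform signs.

**Lemma 3.2.** *If $V$ is an RHT and $n\ge4R$, then*

$$\mathbf E\,\Gamma(VHV^T)\le e^{2R^2/n}\,n\det(H)^{1/n},\qquad \mathbf E\,B(VHV^T)\le\min\Big\{\operatorname{tr}H,\ \frac{2+4\ln n}{n}\operatorname{tr}(H^{1/2})^2\Big\}.$$

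We now define the output-side rotation. Fix powers of two $q\ge2$ and $L$, and an integer $T\ge q$, with

$$N=qL,\qquad m=2gNT.$$

Identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$ through any fixed bijection.

**Cells.** Split the rows into *bands* of $2g$ rows. Index the bands by $b=(a,l,t)$ with $0\le a<q$, $0\le l<L$ and $0\le t<T$. We call $a$ the *class* of the band. The entries of column $k$ in band $b$ form a *cell* $W_{b,k}\in\mathbb C^g$, with $g$ entries as the real part and $g$ as the imaginary part. To quantize a cell, apply $\mathbf Q$ to each part.

**Delays.** Give each column an independent uniform label $(u_k,v_k)\in\mathbb F_q^2$. Its *delay* in class $a$ is

$$\xi_k^a=u_k+av_k,$$

computed in $\mathbb F_q$ and then read as an integer. The vectors $\xi^0,\dots,\xi^{q-1}$ are uniform on $\{0,\dots,q-1\}^n$. They are pairwise independent, since $(u,v)\mapsto(u+av,u+a'v)$ is a bijection for $a\ne a'$.

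**Packets.** The *packet* $(k,s)$ consists of the cells of column $k$ whose band $(a,l,t)$ satisfies $t+\xi_k^a=s$. Call it *full* if $q-1\le s\le T-1$. A full packet has exactly one cell for each pair $(a,l)$, and we give that cell the index $i=aL+l$. Each column has $T-q+1$ full packets. For each $(a,l)$, exactly $q-1$ cells of the column lie outside them.

**The transform.** Let $\omega=\exp(2\pi\sqrt{-1}/N)$ and $F_{ji}=N^{-1/2}\omega^{-ij}$. The *staggered Fourier transform* $\mathcal U$ applies the unitary matrix $F$ to every full packet and leaves all other cells unchanged.

On column $k$, this is a real orthogonal matrix $U_{u_k,v_k}$ that depends only on the label. It can be applied in $O(m\log N)$ time. Algorithm 2 therefore uses each stored weight once, and spends

$$O(n\log n+q^2m\log N) \tag{5}$$

additional operations. The signs and labels take $1+2\log_2q$ bits per column and are independent of $W$ and $H$.

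## 4. Staggered BlockLDLQ

### 4.1. Adaptive Rounding for Packets

For $z\in\mathbb Z^n$, order the columns lexicographically by $(z_k,k)$. Let $d_k(z)$ be the pivots of $H$ in this order.

Given offsets $\alpha\in\mathbb Z^n$, class $a$ uses the order $\prec_a$ defined by $z^a=\alpha+\xi^a$. Write $c^a_{kj}$ for its coefficients in (4). For each column $k$, let $\Delta_k$ be the $N\times N$ diagonal matrix whose entry $aL+l$ is $d_k(z^a)$.

**Algorithm 3 (Staggered BlockLDLQ).** Visit the packets $(k,s)$ in increasing lexicographic order of $(s+\alpha_k,k)$. At each packet:

1. For each of its cells, in band $b$ of class $a$, form the target
$$\tau_{b,k}=W_{b,k}-\sum_{j\prec_ak}c^a_{kj}(\hat W_{b,j}-W_{b,j}).$$
2. If the packet is not full, set $Z_{b,k}=\hat W_{b,k}=\mathbf Q(\tau_{b,k})$ for each cell.
3. If it is full, collect its targets in $\tau\in(\mathbb C^g)^N$. Run LDLQ on $F\tau$ with Hessian $F\Delta_kF^*$, in the order $0,\dots,N-1$, and call the output $\zeta$. On this packet, set $Z=\zeta$ and $\hat W=F^*\zeta$.

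Every $g$-block of $Z=\mathcal U\hat W$ is an output of $\mathbf Q$. The input to that call is the corresponding block of $\mathcal UW$ plus a linear function of earlier errors. So this is block rounding with linear feedback, applied to $\mathcal UW$.

**Theorem 4.1.** *Let $H$ be positive definite and let $\mathbf Q$ satisfy (3). Round any $W\in\mathbb R^{m\times n}$ by Algorithm 3, with offsets from Algorithm 4 below. Then*

$$\mathbf E\,\ell(\hat W)\le m\sigma^2\min\big\{B(H),\ \Gamma(H)+\varepsilon B(H)\big\},\qquad \varepsilon=\frac{9R^2}{q}+\frac{13R^2\ln(eL)}{L}+\frac qT.$$

*The expectation is over the labels, the offset search and $\mathbf Q$. The encoder makes $mn/g$ calls to $\mathbf Q$ and uses $O\big(mn(n+N)+nN^3+q^4n^3\log^2(nq)\big)$ arithmetic operations.*

By Lemma 3.1, this bound never exceeds $1/g$ times the right side of (1). Adding an RHT gives the end-to-end guarantee.

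**Corollary 4.2.** *If $n\ge4R$, the layer computed by Algorithms 1 and 2 satisfies*

$$\mathbf E\,\ell\le e^{2R^2/n}\,mn\sigma^2\det(H)^{1/n}+\varepsilon m\sigma^2\min\Big\{\operatorname{tr}H,\ \frac{2+4\ln n}{n}\operatorname{tr}(H^{1/2})^2\Big\}. \tag{6}$$

*In particular, fix $c>0$ and let $m,n,g$ be powers of two. Take $q=L$ to be the least power of two above $\ln^3n$, and suppose $m\ge2gq^4$. Then as $n\to\infty$, uniformly over all $W$ and all $c$-damped $H$,*

$$\mathbf E\,\ell\le\Big(1+O_c\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,mn\sigma^2\det(H)^{1/n}.$$

*The inference overhead is $O(n\log n+m\log^7n)$, and encoding takes $O(mn^2)+n^3\operatorname{polylog}n$ operations.*

Larger parameters give a polynomial rate. For $m=n$ and fixed $g$, take $q=L$ as large as $2gq^4\le n$ allows. Then

$$\varepsilon=O(R^2n^{-1/4}\ln n), \tag{7}$$

and the overhead (5) is $O(n^{3/2}\log n)$.

### 4.2. Equalizing the Pivots in a Packet

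Without the Fourier transform, a packet would pay the arithmetic mean of its $q$ pivot values. With it, the packet pays nearly their geometric mean. The same $F$ works for all values, which is why many columns can share one rotation.

**Lemma 4.3.** *Let $d_0,\dots,d_{q-1}>0$ have ratios at most $e^R$, where $R\ge1$. Let $A$ and $G$ be their arithmetic and geometric means, and let $\Delta$ be diagonal with entry $aL+l$ equal to $d_a$. Then the average pivot of $F\Delta F^*$, in the order $0,\dots,N-1$, is at most*

$$\min\Big\{A,\ G+\frac{13R^2\ln(eL)}{L}A\Big\}.$$

### 4.3. Choosing the Offsets

It remains to control the geometric mean for each column. For $\xi$ uniform on $\{0,\dots,q-1\}^n$, define

$$y_k(z)=\ln d_k(z)-(\log H)_{kk},\qquad \phi_k(\alpha)=\mathbf E\,y_k(\alpha+\xi).$$

A column that is rounded earlier has a smaller pivot, because more columns remain to absorb its error. We therefore move the expensive columns earlier.

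**Algorithm 4 (Offsets).** Set $\alpha=0$ and $J=q\big(\lfloor(q+1)\ln n\rfloor+1\big)$. Repeat $J$ times:

1. Estimate every $\phi_k(\alpha)$ by averaging over $\lceil\frac12q^2\ln(2nqJ)\rceil$ fresh samples of $\xi$.
2. Simultaneously decrease $\alpha_k$ by one for every $k$ whose estimate exceeds $3R/q$.

**Lemma 4.4.** *With probability at least $1-1/q$, the output of Algorithm 4 satisfies $\phi_k(\alpha)\le5R/q$ for every $k$.*

The offsets affect only the encoder and are not stored.

## 5. Optimality and Comparisons

### 5.1. Lower Bounds

A *linear feedback method* chooses an orthogonal map of $\mathbb R^{m\times n}$ and arranges the new coordinates in an ordered list of $g$-blocks. It applies $\mathbf Q$ to each block plus a linear function of earlier errors. These choices may depend on $W$ and $H$, but are fixed before rounding starts.

Call $\mathbf Q$ *white* if $\mathbf Q(x)-x$ has mean zero and covariance $\sigma^2I$ for every $x$. Subtractively dithered rounding to $\mathbb Z^g$ or $E_8$ is white. White quantizers satisfy the hypotheses of both (1) and Theorem 4.1.

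**Theorem 5.1.** *Let $\mathbf Q$ be white.*

*(a) For every $H$, every linear feedback method has $\mathbf E\,\ell\ge mn\sigma^2\det(H)^{1/n}$.*

*(b) Let $16$ divide $n$, and let $\kappa\ge1$. Let $\mathcal V$ be a possibly random family of at most $2^{n^2/64-n-1}$ orthogonal $n\times n$ matrices. There is a fixed $H$, with half of its eigenvalues equal to $1$ and half equal to $1/\kappa$, for which the following holds. Every linear feedback method whose rotation is $W\mapsto UWV^T$, with $U$ orthogonal and $V\in\mathcal V$, has $\mathbf E\,\ell\ge mn\sigma^2/80$.*

Part (a) shows that the leading constant in Corollary 4.2 is optimal.

In part (b), the determinant bound is $mn\sigma^2/\sqrt\kappa$. Families of size one cover the RHT, the Haar rotation and every other data-independent choice of $V$. Take $m=n$, fixed $g$ and $\kappa=\sqrt n$. By (6) and (7), our loss is $O(n^{-1/4}\ln^3n)\,mn\sigma^2$, which gives the separation stated in the introduction.

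### 5.2. Bit Accounting

The gain does not come from enlarging the stored values. Let $\mathbf Q$ be subtractively dithered rounding to $\delta\mathbb Z$, so that $\sigma^2=\delta^2/12$. Put $w=\|W\|_F/\sqrt{mn}$.

Every rounding error is at most $\delta/2$ and every pivot is at most $\lambda_{\max}(H)$. The loss identity in Appendix B therefore gives $\|\hat W-W\|_F^2\le\ell/\lambda_{\min}(H)\le mn\kappa\delta^2/4$. Since our rotation is orthogonal, $Z$ lies in a known translate of $\delta\mathbb Z^{mn}$ and has norm at most $\sqrt{mn}\,(w+\delta\sqrt\kappa/2)$. Comparing volumes, there are at most $2^{mn\rho}$ such points, where

$$\rho=\tfrac12\log_2(2\pi e)+\log_2(w/\delta+\sqrt\kappa).$$

In the damped setting of Corollary 4.2, as $\delta\sqrt\kappa/w\to0$, the loss per weight is thus at most

$$(1+o(1))\,\frac{2\pi e}{12}\,w^2\det(H)^{1/n}\,2^{-2\rho}.$$

This is the high-rate performance of WaterSIC, obtained with a single step size.

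## 6. Conclusion

A data-independent rotation with near-linear overhead lets block rounding with linear feedback attain the determinant bound. This replaces the guarantee of QuIP# by an asymptotically optimal one, which data-independent rotations of the usual form cannot match.

The result has two limits. Like the hypothesis of (1), assumption (3) ranges over all inputs, so it does not cover overload in a finite codebook such as E8P. Also, our constants are too large to make $\varepsilon$ small at current layer sizes, and we report no experiments.

## A. Inequalities for Incoherence Processing

**Proof of Lemma 3.1.** For any function $f$, the entry $f(H)_{kk}$ is a weighted average of the values $f(\lambda_i)$. The weights do not depend on $f$ and are at most $\mu^2/n$. Hence

$$(H^\beta)_{kk}\le\frac{\mu^2}{n}\operatorname{tr}H^\beta,$$

and $\beta=1/2$ gives the bound on $B$. By Jensen's inequality,

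$$\exp((\log H)_{kk})\le\big((H^\beta)_{kk}\big)^{1/\beta}\le\Big(\frac{\mu^2}{n}\operatorname{tr}H^\beta\Big)^{1/\beta-1}(H^\beta)_{kk}.$$

Summing over $k$ gives the bound on $\Gamma$. ∎

**Proof of Lemma 3.2.** Let $s$ be a uniform sign vector and $\gamma$ an independent standard Gaussian vector. For $0\preceq X\preceq I/4$, the standard Gaussian linearization gives

$$\mathbf Ee^{s^TXs}=\mathbf Ee^{\sqrt2\,\gamma^TX^{1/2}s}\le\mathbf Ee^{\gamma^TX\gamma}=\det(I-2X)^{-1/2}\le e^{\operatorname{tr}X+2\operatorname{tr}X^2}. \tag{8}$$

We used $\cosh u\le e^{u^2/2}$, and $-\frac12\ln(1-2u)\le u+2u^2$ on $[0,\frac14]$.

For each $k$, we have $f(VHV^T)_{kk}=s_k^Tf(H)s_k/n$, where $s_k=\sqrt n\,V^Te_k$ is a uniform sign vector.

Apply (8) to $X=(\log H-\ln\lambda_{\min}(H)\,I)/n$, which satisfies $0\preceq X\preceq(R/n)I$. This gives

$$\mathbf E\exp\big((\log VHV^T)_{kk}\big)\le e^{2R^2/n}\det(H)^{1/n},$$

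and summing over $k$ proves the first claim.

Next take $X=H^{1/2}/(4\operatorname{tr}H^{1/2})$. By Jensen's inequality and (8),

$$\mathbf E\max_ks_k^TXs_k\le\ln\sum_k\mathbf Ee^{s_k^TXs_k}\le\ln n+\tfrac38.$$

So the expected largest diagonal entry of $(VHV^T)^{1/2}$ is at most $(2+4\ln n)\operatorname{tr}(H^{1/2})/n$. Traces are unchanged by the rotation, and the second claim follows. ∎

## B. Staggered BlockLDLQ

**Lemma B.1.** *For every $z\in\mathbb Z^n$:*

1. *$\sum_kd_k(z)\le B(H)$.*
2. *$y_k(z)$ lies in an interval of length $R$ that contains $0$ and does not depend on $z$.*
3. *$\sum_{k\in I}y_k(z)\le0$ for every initial segment $I$ of the order.*

**Proof.** Part 1 is essentially the scalar bound of Chee et al. (2023). By (P1), $\sum_kd_k\le\operatorname{tr}H$. Orthonormalize the columns of $H^{1/2}$ from last to first in the order, obtaining vectors $o_k$. By Cauchy–Schwarz,

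$$d_k=(o_k^TH^{1/2}e_k)^2\le(o_k^TH^{1/2}o_k)\,(H^{1/2})_{kk}.$$

The first factors sum to $\operatorname{tr}H^{1/2}$, which proves part 1.

For part 2, both $\ln d_k(z)$ and $(\log H)_{kk}$ lie in $[\ln\lambda_{\min}(H),\ln\lambda_{\max}(H)]$.

For part 3, let $S$ be the complement of $I$. Take an orthonormal eigenbasis $w_i$ of $H_S$ and pad it with zeros. By (P2) and Jensen's inequality,

$$\sum_{k\in S}\ln d_k=\ln\det H_S=\sum_i\ln(w_i^THw_i)\ge\sum_iw_i^T(\log H)w_i=\sum_{k\in S}(\log H)_{kk}.$$

Thus $\sum_{k\in S}y_k\ge0$. The sum over all $k$ is $\ln\det H-\operatorname{tr}\log H=0$. ∎

### B.1. Pivots in the Fourier Basis

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\psi(x)=x-\lfloor x\rfloor-\frac12$. The Fejér kernel

$$\mathcal F_K(x)=\sum_{|j|<K}(1-|j|/K)\,\mathrm e(jx)$$

has mean $1$ and takes values in $[0,K]$. We use two classical results.

- **Vaaler (1985, Theorem 18).** For each integer $K\ge2$, there is a real trigonometric polynomial $\psi_K$ of degree less than $K$ with $|\psi-\psi_K|\le\mathcal F_K/(2K)$ everywhere. At integers, our convention for $\psi$ is covered by taking right limits.
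- **Fejér–Riesz.** A strictly positive trigonometric polynomial $w$ of degree at most $r$ can be written as $\gamma|P(\mathrm e(x))|^2$. Here $P$ is a polynomial with $\deg P\le r$ and $P(0)=1$, and $\ln\gamma=\int_0^1\ln w$.

**Proof of Lemma 4.3.** Let $f$ be the 1-periodic step function equal to $d_a$ on $[a/q,(a+1)/q)$. Then $\Delta_{ii}=f(i/N)$. Let $\pi_r$ be the pivot of $F\Delta F^*$ at the index that has $r$ indices after it. Factoring a power of $\omega^i$ out of $(F^*w)_i$ in (4) gives

$$\pi_r=\min\Big\{\frac1N\sum_{i=0}^{N-1}f(i/N)\,|P(\omega^i)|^2:\ \deg P\le r,\ P(0)=1\Big\}. \tag{9}$$

Taking $P=1$ shows that $\pi_r\le A$ for all $r$, which is the first bound.

For the second bound, we construct a polynomial with $f|P|^2$ nearly bounded by $G$. Set

$$p=\lceil5R/2\rceil,\qquad d_*=\max_ad_a,\qquad h=(d_*/f)^{1/p}.$$

Then $1\le h\le e^{2/5}<3/2$. The jumps $j_a$ of $h$ at the points $a/q$ sum to zero and satisfy $|j_a|\le1/2$. Comparing jumps, slopes and means gives

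$$h(x)=\int_0^1h-\sum_aj_a\,\psi(x-a/q).$$

Fix an integer $K\ge1$. Replace $\psi$ by $\psi_{qK}$ in this formula, and call the result $h^*$. By Vaaler's theorem,

$$|h-h^*|(x)\le\frac1{4qK}\sum_a\mathcal F_{qK}(x-a/q)=\frac{\mathcal F_K(qx)}{4K}=:\delta(x).$$

We have $0\le\delta\le1/4$ and $\int_0^1\delta=1/(4K)$. The trigonometric polynomial $w=h^*-\delta$ has degree less than $qK$ and satisfies

$$h\ge w\ge h-2\delta\ge h(1-2\delta)\ge h\,2^{-4\delta}>0.$$

Apply Fejér–Riesz to $w^p$. We get $w^p=\gamma|P|^2$ with $\deg P\le pqK$, $P(0)=1$ and

$$\gamma=\exp\Big(p\int_0^1\ln w\Big)\ge\frac{d_*}{G}\,2^{-p/K}.$$

Therefore $f|P|^2\le fh^p/\gamma=d_*/\gamma\le G\,2^{p/K}$ at every point. By (9),

$$\pi_r\le G\,2^{p/K}\qquad\text{whenever }r\ge pqK.$$

For $r<p^2q$, use $\pi_r\le A$. For the other indices, take $K=\lfloor r/(pq)\rfloor$, so that $p\le K\le L$. Since $2^u\le1+u$ on $[0,1]$ and $G\le A$, we get $\pi_r\le G+Ap/K$. Each value of $K$ occurs for at most $pq$ indices, and $p\ge3$. Hence

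$$\sum_r\pi_r\le NG+p^2qA\Big(1+\sum_{K=2}^L\frac1K\Big)\le NG+p^2qA\ln(eL).$$

Divide by $N=qL$ and use $p^2\le(7R/2)^2\le13R^2$. ∎

### B.2. The Offset Search

**Proof of Lemma 4.4.** Put $\theta=R/q$. By Lemma B.1(2) and Hoeffding's inequality, each estimate has error greater than $\theta$ with probability at most $1/(nqJ)$, conditionally on the past. So with probability at least $1-1/q$, all $nJ$ estimates are accurate to within $\theta$. Assume this from now on.

*The effect of one round.* By (P1), $y_k(z)$ is nondecreasing in $z_k$ and nonincreasing in every other coordinate. It is unchanged when the same integer is added to all coordinates. The function $\phi_k$ inherits these properties.

Averaging over $\xi_k$ telescopes. The difference $\phi_k(\alpha+e_k)-\phi_k(\alpha)$ is $1/q$ times the expected difference between the values of $y_k$ at $z_k=\alpha_k+q$ and at $z_k=\alpha_k$. Thus, for all $\alpha$,

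$$0\le\phi_k(\alpha+e_k)-\phi_k(\alpha)\le\theta.$$

Suppose a round changes $\alpha$ to $\alpha'$. Call $k$ *active* in that round if $\alpha_k$ decreases. Monotonicity gives

$$\begin{aligned}
k\text{ active:}&\quad \phi_k(\alpha)-\theta\le\phi_k(\alpha-e_k)\le\phi_k(\alpha')\le\phi_k(\alpha-\mathbf 1)=\phi_k(\alpha),\\
k\text{ inactive:}&\quad \phi_k(\alpha)\le\phi_k(\alpha')\le\phi_k(\alpha-\mathbf 1+e_k)\le\phi_k(\alpha)+\theta.
\end{aligned}$$

*Two invariants.* An active column starts its round with $\phi_k>2\theta$, and an inactive column starts with $\phi_k\le4\theta$. Induction on the rounds now gives:

- (i) Once a column has been active, it always has $\phi_k\ge\theta$.
- (ii) Once a column has been inactive, it always has $\phi_k\le5\theta$.

By (ii), it suffices to show that no column is active in all $J$ rounds.

*No column moves too far.* Let $\alpha$ be the final vector. For $i\ge0$, put $n_i=\#\{k:\alpha_k\le-iq\}$.

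For $z=\alpha+\xi$, the set $I=\{k:z_k\le-iq\}$ is an initial segment of the order. It always contains the $n_{i+1}$ columns with $\alpha_k\le-(i+1)q$, and each of these has $\phi_k\ge\theta$ by (i). It contains at most $n_i-n_{i+1}$ other columns, and each of those has $y_k\ge-R$. Taking expectations in Lemma B.1(3) gives

$$0\ge\theta n_{i+1}-R(n_i-n_{i+1}),\qquad\text{so}\qquad n_{i+1}\le\frac q{q+1}\,n_i.$$

It follows that $n_i\le ne^{-i/(q+1)}$, which is less than $1$ at $i=J/q$. Hence $\alpha_k>-J$ for every $k$, and every column has been inactive at least once. ∎

### B.3. Averaging over the Classes

**Lemma B.2.** *Let $d_0,\dots,d_{q-1}$ be pairwise independent and identically distributed, with logarithms in an interval of length $R$. Put $\nu=\mathbf E\ln d_0$ and $\bar A=\mathbf Ed_0$. Then their geometric mean $G$ satisfies*

$$\mathbf EG\le e^\nu+\frac{R^2/2+2}{q}\,\bar A.$$

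**Proof.** Let $Y=\ln G-\nu$ and $X=\frac1q\sum_a\sqrt{d_a}$. Then $\mathbf EY=0$. Pairwise independence gives $\mathbf EY^2\le R^2/(4q)$ and $\operatorname{Var}X\le\bar A/q$. We claim that, pointwise,

$$G-e^\nu(1+Y)\le2\bar AY^2+2(X-\mathbf EX)^2.$$

If $Y\le1$, the left side is $e^\nu(e^Y-1-Y)\le e^\nu Y^2\le\bar AY^2$.

If $Y>1$, the left side is at most

$$G\le X^2\le2(\mathbf EX)^2+2(X-\mathbf EX)^2,$$

and $(\mathbf EX)^2\le\bar A\le\bar AY^2$. This proves the claim, and taking expectations proves the lemma. ∎

### B.4. The Error Bound

**Proof of Theorem 4.1.**

*The algorithm is well defined.* In band $(a,l,t)$, the cell of column $k$ belongs to the packet with sort key

$$(t+\xi^a_k+\alpha_k,\ k)=(t+z^a_k,\ k).$$

So the cells of this band are visited in the order $\prec_a$, each in a different packet. Every target therefore depends only on packets that are already finished.

*The loss identity.* The loss is a sum over bands. Applying (4) to each band in its own order gives

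$$\ell(\hat W)=\sum_{b=(a,l,t)}\ \sum_kd_k(z^a)\,\|\hat W_{b,k}-\tau_{b,k}\|^2.$$

A cell outside the full packets contributes $d_k(z^a)\|\eta\|^2$, where $\eta$ is its quantization error. For a full packet, view $\tau$ and $\zeta$ as $N\times g$ matrices. Its contribution is

$$\operatorname{tr}\big((F^*\zeta-\tau)^*\Delta_k(F^*\zeta-\tau)\big)=\operatorname{tr}\big((\zeta-F\tau)^*F\Delta_kF^*(\zeta-F\tau)\big).$$

By (4) again, this is the sum of the $N$ squared quantization errors from step 3, weighted by the pivots of $F\Delta_kF^*$.

Condition on the labels and on $\alpha$, so that all these weights are fixed. By (3), each squared error has expectation at most $2g\sigma^2$. Let $A_k$ and $G_k$ be the arithmetic and geometric means of $d_k(z^0),\dots,d_k(z^{q-1})$. Let $\bar\pi_k$ be the average pivot of $F\Delta_kF^*$. The cell counts in Section 3, with $m=2gNT$, give

$$\mathbf E[\ell\mid\text{labels},\alpha]\le m\sigma^2\sum_k\Big(\frac{T-q+1}{T}\,\bar\pi_k+\frac{q-1}{T}\,A_k\Big).$$

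By Lemma B.1(1), $\sum_kA_k\le B(H)$. Since $\bar\pi_k\le A_k$ by Lemma 4.3, this proves the bound $m\sigma^2B(H)$. The other bound in Lemma 4.3 gives

$$\mathbf E\,\ell\le m\sigma^2\Big[\mathbf E\sum_kG_k+\Big(\frac{13R^2\ln(eL)}{L}+\frac qT\Big)B(H)\Big]. \tag{10}$$

*The geometric means.* Condition on an $\alpha$ that satisfies the conclusion of Lemma 4.4. The labels are independent of $\alpha$. So Lemma B.2 applies to $d_k(z^0),\dots,d_k(z^{q-1})$, with

$$\nu_k=(\log H)_{kk}+\phi_k(\alpha),\qquad\bar A_k=\mathbf E_\xi\,d_k(\alpha+\xi).$$

Since $e^{\nu_k}\le\bar A_k$ and $\phi_k(\alpha)\le5R/q$,

$$e^{\nu_k}-e^{(\log H)_{kk}}=e^{\nu_k}\big(1-e^{-\phi_k(\alpha)}\big)\le\frac{5R}{q}\,\bar A_k.$$

Also $\sum_k\bar A_k\le B(H)$, by Lemma B.1(1).

The remaining values of $\alpha$ have probability at most $1/q$. For them we use $\sum_kG_k\le\sum_kA_k\le B(H)$. Altogether,

$$\mathbf E\sum_kG_k\le\Gamma(H)+\frac{R^2/2+2+5R+1}{q}B(H)\le\Gamma(H)+\frac{9R^2}{q}B(H).$$

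Substituting into (10) proves the error bound.

*Running time.* Algorithm 4 uses one eigendecomposition and $O(q^4\log^2(nq))$ LDL decompositions of size $n$, each counted as $O(n^3)$ operations. Algorithm 3 uses $q$ decompositions of size $n$ and $n$ decompositions of size $N$. It then spends $O(n+N)$ operations per weight. ∎

**Proof of Corollary 4.2.** Replacing $(W,\hat W,H)$ by $(WV^T,\hat WV^T,VHV^T)$ preserves the loss and the condition number. Apply Theorem 4.1 conditionally on $V$, and then Lemma 3.2. This gives (6).

If $H$ is $c$-damped, then

$$\kappa\le n/c,\qquad \operatorname{tr}H\le n\lambda_{\min}(H)/c\le n\det(H)^{1/n}/c.$$

The stated parameters give $T\ge q^2$, so $\varepsilon=O(R^2\ln q/q)=O_c(\ln\ln n/\ln n)$. Also $R^2/n=O_c(\ln^2n/n)$. The loss bound follows from (6), and the costs follow from (5) and Theorem 4.1. ∎

## C. Lower Bounds

**Proof of Theorem 5.1.** Condition on the method's choices. Let $\mathcal H$ be the $mn\times mn$ matrix of the loss in the rotated coordinates, listed in rounding order. It is orthogonally similar to $I_m\otimes H$.

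The error in these coordinates is $C\eta$, where $\eta$ lists the quantizer's errors and $C$ is unit lower triangular. Since $\mathbf Q$ is white, $\mathbf E\eta\eta^T=\sigma^2I$. Each column of $C$ is feasible in the minimization (4), so

$$\mathbf E\,\ell=\sigma^2\operatorname{tr}(C^T\mathcal HC)\ge\sigma^2\cdot(\text{sum of the scalar pivots of }\mathcal H). \tag{11}$$

(a) These $mn$ pivots have product $\det(H)^m$. The claim follows from the AM–GM inequality.

(b) Let $P$ be a uniformly random orthogonal projection of rank $n/2$, independent of $\mathcal V$. Fix an orthogonal $V$ and a set $S$ of size $s=n/4$. The matrix $(VPV^T)_S$ has the matrix beta distribution with parameters $(n/4,n/4)$. Its determinant is therefore distributed as a product of independent variables

$$\beta_i\sim\operatorname{Beta}(a_i,n/4),\qquad a_i=\frac{n/2-i+1}{2},\qquad i=1,\dots,s$$

(Muirhead, 1982, Theorem 3.3.3).

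Put $t=n/16$. Since $a_i>n/8$,

$$\mathbf E\beta_i^{-t}=\prod_{j=1}^t\frac{a_i+n/4-j}{a_i-j}\le5^t.$$

Markov's inequality gives

$$\Pr\big[\det(VPV^T)_S\le10^{-s}\big]\le2^{-st}=2^{-n^2/64}.$$

Take a union bound over the at most $2^n$ sets $S$ and all $V\in\mathcal V$. With probability at least $1/2$, all of these determinants exceed $10^{-s}$. By Fubini's theorem, we can fix $P$ so that this event has probability at least $1/2$ over $\mathcal V$ alone. Set

$$H=P+\kappa^{-1}(I-P)\succeq P.$$

For a rotation $UWV^T$, the matrix $\mathcal H$ is a reordering of $I_m\otimes VHV^T$. Each row therefore contributes to (11) the pivots of $VHV^T$ in some order.

On the event above, (P2) shows that the last $s$ of these pivots have product at least $10^{-s}$. By AM–GM, their sum is at least $s/10=n/40$. Summing over the $m$ rows and multiplying by the probability of the event gives $\mathbf E\,\ell\ge mn\sigma^2/80$. ∎
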